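# THE COST OF CERTIFYING LOCAL AND GLOBAL OPTIMALITY IN SAMPLED CHANCE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly matching upper and lower bounds are proved for the optimality gap that can be certified efficiently in a sample average approximation of a chance-constrained problem. The setting is one smooth, possibly nonconvex constraint that is affine in a smooth additive noise and in $p$ further coefficients, all independent and subgaussian with bounded densities. The minimizer is assumed to be regular, to have quadratic growth, and to allow the weights of the $p$ coefficients to vary freely. Let there be $N$ scenarios, with $p^2\le N\le \exp(p^{1/6})$, and let $\Delta=\sqrt{\log p/\log N}$. Given the nominal model and its minimizer, a polynomial-time moment test certifies a gap of order $\Delta\min\{\delta,\Delta\}$ over a trust region of radius $\delta\ge N^{-1/20}$. If learning with errors is exponentially hard, then no polynomial-time method improves this by more than a factor of order $(\log\log N)^2$. Up to that factor, the best certifiable global gap is therefore $\log p/\log N$, although the sampling error is only $O(\sqrt{p/N})$. Under the same hardness assumption, the subproblem in the sequential method of Curtis, Wächter, and Zavala is hard on average, even for Gaussian data.

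**Key words.** chance constraints, cardinality constraints, sample average approximation, trust region methods, average-case complexity, learning with errors

**AMS subject classifications.** 90C15, 90C26, 90C60, 68Q17

## 1. Introduction.

This paper concerns the effort needed to *prove* that a solution of a sampled chance-constrained problem is nearly optimal. Consider

$$\text{(CCP)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad R(x):=\mathbb P[c(x,\xi)\le0]\ge1-\alpha .$$

Given scenarios $\xi^1,\dots,\xi^N$ and $M:=\lceil(1-\alpha)N\rceil$, its sample average approximation is

$$\text{(P)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad |\{i: c(x,\xi^i)\le0\}|\ge M .$$

Methods for (P) are of two kinds. Mixed-integer methods [11, 13, 15, 17] return a feasible point together with a lower bound on the optimal value. Local methods [3, 12, 18] give up the global bound. Curtis, Wächter, and Zavala [3] argue that this sacrifice may be unavoidable for large nonlinear problems, and they report nearly globally optimal solutions from their local method. That method still solves a cardinality-constrained subproblem in each iteration, restricted to a trust region and to nearly critical scenarios. They leave open how to solve this subproblem efficiently.

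Two questions result. Is a good lower bound really out of reach on well-behaved random instances? And does the difficulty disappear in a small trust region? The NP-hardness of (P) [15] answers neither, since it concerns adversarial scenarios. The statistical bounding schemes of [14, 16] do not answer them either, since they place no limit on what efficient methods can do.

We answer both questions for constraints of the form

$$c(x,\xi)=\xi_0+\langle\zeta,g(x)\rangle-h(x),\qquad \xi=(\xi_0,\zeta)\in\mathbb R\times\mathbb R^p, \tag{1}$$

under the independence and regularity conditions of §2. Theorem 6 shows that the smallest gap certifiable in polynomial time, over a ball of radius $\delta\ge N^{-1/20}$ about the minimizer, has order

$$\min\left\{\delta\sqrt{\frac{\log p}{\log N}},\ \frac{\log p}{\log N}\right\},$$

up to a factor $(\log\log N)^2$. This holds for $p^2\le N\le\exp(p^{1/6})$. The upper bound is unconditional. The lower bound assumes the exponential hardness of learning with errors (LWE) [19]. It covers all algorithms, whatever formulations, cuts, or branching rules they use, and it holds for *every* model that satisfies our conditions. It also covers distribution-free confidence bounds for (CCP).

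Thus, in this range and apart from logarithmic factors in the exponent, a global gap $\varepsilon$ costs effort $p^{\Theta(1/\varepsilon)}$. Shrinking the trust region reduces the certifiable gap only in proportion to the radius.

The closest earlier results come from learning theory. Bruna et al. [2] and Gupte, Vafa, and Vaikuntanathan [8] showed that a periodic pattern can be hidden in one direction of a Gaussian sample, and [8] uses sparse directions. Diakonikolas, Kane, and Ren [5] and Tiegel [21] deduced the hardness of learning halfspaces under Gaussian marginals; see also [10]. We borrow the idea that such a pattern shifts the probability of a halfspace. We also borrow the principle that an undetectable planted solution obstructs certification [1].

Our embedding is different: it selects among independent draws according to the rank of a residue. It reproduces the nominal distribution exactly and does not require Gaussian data. Against effort $T$, the period hidden in [5] is at most of order $(\log T)^{-1/2}$. Ours is at least of order $\sqrt{\log p/\log T}/\log\log T$, and the factor $\sqrt{\log p}$ is needed for our bounds to meet. (The hardness assumption in [5] is subexponential, so it is weaker than ours.)

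For the upper bound, the use of moments to certify halfspace probabilities comes from testable learning [6, 20], and moment tests within slabs appear in [7]. Expanding a band-limited approximation of an indicator is the technique of [4]. A uniform error $\varepsilon$ is obtained in [6] with degree about $1/\varepsilon^2$. We prove an error bound proportional to the distance from the minimizer, which lowers the degree to order $1/\varepsilon$.

Section 2 states the assumptions. Section 3 describes the moment test and the scenario generator behind the lower bound. Section 4 proves the main theorem and applies it to the subproblem of [3]. Section 5 discusses the scope of the results.

## 2. Certification Framework.

Fix $\alpha\in(0,1/2)$ and $K\ge1$. Norms are Euclidean norms or the associated operator norms. The *nominal* law of $\xi$ is denoted by $P$.

ASSUMPTION 1. *Under $P$, the variables $\xi_0,\zeta_1,\dots,\zeta_p$ are independent. Each has a density bounded by $K$ and a moment generating function bounded by $t\mapsto e^{K^2t^2/2}$. The density $\varphi$ of $\xi_0$ is twice continuously differentiable, with $\int|\varphi''|\le K$.*

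In particular, $|\varphi'|\le K$. The variables are centered, which loses nothing because means can be absorbed into $h$. Let $F$ be the distribution function of $\xi_0$, and put $Z(x):=h(x)-\langle\zeta,g(x)\rangle$. Then $c(x,\xi)=\xi_0-Z(x)$ and $R(x)=\mathbb E F(Z(x))$.

ASSUMPTION 2. *The set $X\subset\mathbb R^n$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ about a point $\bar x$. The functions $f,g,h$ and their first two derivatives are continuous and bounded in norm by $K$ on $X$. With $\bar f:=f(\bar x)$, the following hold.*

*(a) $R(\bar x)=1-\alpha$. The gradients $\nabla f(\bar x)$ and $\nabla R(\bar x)$ are positive multiples of one unit vector $\nu$, and both have norm at least $1/K$.*

*(b) The Jacobian $G\in\mathbb R^{p\times n}$ of $g$ at $\bar x$ has a right inverse $G^+$ with $\|G^+\|\le K$.*

*(c) $f(x)+K[1-\alpha-R(x)]_+\ge\bar f+\|x-\bar x\|^2/K$ for all $x\in X$.*

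Part (a) says that $\bar x$ is a regular KKT point. Part (b) says that the decision can change its exposure to each of the $p$ coefficients. Part (c) is quadratic growth of an exact penalty function. It is not used in the proof of the lower bound.

EXAMPLE 3. Let $\xi$ be standard normal, let $x=(v,t)$, and consider the value-at-risk problem

$$\min\ t\quad\text{s.t.}\quad \mathbb P[\xi_0+\langle\zeta,v\rangle\le t]\ge1-\alpha .$$

With $z:=\Phi^{-1}(1-\alpha)>0$, the constraint is the convex inequality $s:=t-z\sqrt{1+\|v\|^2}\ge0$. Take $\bar x=(0,z)$, and let $X$ be the unit ball about $\bar x$. Both assumptions hold with $K$ depending only on $\alpha$. To check (c), note that for large $K$ its left side is at least $z+|s|+z\|v\|^2/3$ on $X$, whereas $(t-z)^2\le|s|+z\|v\|^2$.

Throughout, we take

$$p^2\le N\le\exp(p^{1/6}),\qquad N^{-1/20}\le\delta\le K, \tag{2}$$

and we write $X_\delta:=\{x\in X:\|x-\bar x\|\le\delta\}$. Let $v_N(\delta)$ be the optimal value of (P) over $X_\delta$. The choice $\delta=K$ gives the global problem. We write $\mathbb E_N$ for the average over the scenarios and $R_N(x)$ for the fraction of them satisfied by $x$.

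The letter $C$ denotes constants that depend only on $K$ and $\alpha$, and $o(1)$ refers to $p\to\infty$, uniformly over (2). By our assumptions, $\|\nabla R\|$ and $\|\nabla^2R\|$ are at most $C$.

LEMMA 4. *Let Assumptions 1 and 2 hold, and draw the scenarios independently from $P$. With probability $1-o(1)$, one has $|v_N(\delta)-\bar f|\le C\sqrt{p/N}$.*

*Proof.* Halfspaces in $\mathbb R^{p+1}$ have VC dimension $p+2$. By the VC inequality [22, §8.3] and the bounded differences inequality, with probability $1-o(1)$ every halfspace has empirical probability within $C\sqrt{p/N}$ of its true probability. Assumption 2(c) then gives the lower estimate. For the upper estimate, Assumption 2(a) and Hoeffding's inequality show that $\bar x+C\sqrt{(\log N)/N}\,\nu\in X_\delta$ is feasible for (P) with probability $1-o(1)$. ∎

A *bounding procedure* is a randomized algorithm that reads $N$ scenarios and returns a number $L$, possibly $-\infty$. We use three terms.

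- It is *valid for* (P) if, for every list of scenarios, $L\le v_N(\delta)$ with probability at least $3/4$. The dual bound of a correct global solver, stopped at any time, has this property.
- It is *valid for* (CCP) if, for every law $P'$ and independent scenarios drawn from $P'$, with probability at least $3/4$ the number $L$ is at most the optimal value of (CCP) over $X_\delta$ under $P'$.
- It *attains gap* $\varepsilon$ if $L\ge\bar f-\varepsilon$ with probability at least $1/2$ on independent scenarios drawn from $P$.

By Lemma 4, measuring the gap from $v_N(\delta)$ instead of $\bar f$ changes it by $O(N^{-1/4})$, which is negligible below. With unlimited effort, a gap $O(\sqrt{p/N})$ is attainable under either notion of validity, by solving (P) with risk level $\alpha+N^{-1/2}$.

*Effort* means circuit size. Quantities determined by the nominal model, such as $\bar x$, $\bar f$, and expectations under $P$, may be built into a procedure. We assume that the components of $\xi$ can be sampled, and $c(\bar x,\cdot)$ evaluated, to $\ell$ bits with effort at most $(p\ell)^K$. Scenarios are supplied to $N$ binary places. Such rounding is far below all margins used here, and it changes a comparison between our random quantities only with negligible probability. We therefore write the proofs in exact arithmetic.

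It remains to state the hardness assumption. For an integer $d$, let $q$ be the least prime with $q\ge d^3$. An *LWE sample* with secret $s\in\mathbb Z_q^d$ is a pair $(a,\langle a,s\rangle+e \bmod q)$. Here $a$ is uniform on $\mathbb Z_q^d$, and $e$ is an independent $\mathcal N(0,d^2)$ variable rounded to an integer.

ASSUMPTION 5. *There is $\beta>0$ such that, for all large $d$, no circuit of size $2^{\beta d}$ distinguishes with advantage $2^{-\beta d}$ between LWE samples with a common uniform secret and independent uniform pairs.*

These parameters lie in the range of Regev's quantum reduction from worst-case lattice problems [19]. The standard attacks on them take time $2^{\Theta(d)}$ [9].

## 3. Algorithm Description.

Define

$$\Delta_T:=\sqrt{\frac{\log p}{\log T}},\qquad \Gamma(T,\delta):=\Delta_T\min\{\delta,\Delta_T\},\qquad Y:=c(\bar x,\xi).$$

The first algorithm groups the scenarios by their constraint value at $\bar x$. Within each group, it compares the moments of $\zeta$ with their nominal values. The constant $C_*$ is fixed in §4.1, and tensors carry the Frobenius norm.

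> **Algorithm 1** (moment bound)
>
> 1. Set $\eta:=N^{-1/10}$ and $m:=\lfloor \log N/(60\log p)\rfloor$. If $m=0$, return $\bar f-K\delta$.
> 2. For integers $|\ell|\le\eta^{-2}$, let $I_\ell:=[\ell\eta,(\ell+1)\eta)$. Compute
> $$\mathcal E:=\sum_{j=0}^{2m+2}\sum_\ell\big\|(\mathbb E_N-\mathbb E)\big[\mathbf 1\{Y\in I_\ell\}\,\zeta^{\otimes j}\big]\big\| .$$
> 3. If $\mathcal E\le\eta^2$, return $\bar f-C_*\Gamma(N,\delta)$. Otherwise, return $-\infty$.

The second algorithm turns a vector of residues modulo $q$ into a scenario. It depends on an integer $d$ with $\log N\le d\le p^{1/5}$, on the associated prime $q$, and on

$$k:=\left\lceil\frac{6d\log q}{\log p}\right\rceil,\quad b:=\lceil C_1\log k\rceil,\quad B:=\lfloor\sqrt p\rfloor,\quad \lambda:=\tau^2\min\Big\{\delta,\frac1{\sqrt{kb}}\Big\},\quad \omega:=\frac{\lambda}{\sqrt{kb}} .$$

The constants $C_1$ and $\tau\in(0,1)$ are fixed in Lemmas 10 and 12. For large $p$ we have $q\le2d^3\le p$, and hence

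$$6\log q\le k\le6d,\qquad kbB\le p,\qquad k\sqrt{b/B}=o(1),\qquad \lambda^2\le\tau^2\omega,\qquad \omega\ge N^{-1/3}. \tag{3}$$

In particular, $k\to\infty$ and $\lambda,\omega\to0$.

Choose $kB$ disjoint *blocks* of $b$ coordinates of $\zeta$, and divide them into $k$ *groups* of $B$ blocks. Let $\mathbf 1_j\in\mathbb R^p$ be the indicator vector of block $j$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, count ranks upward from zero, and write $\operatorname{frac}$ for the fractional part.

> **Algorithm 2** (scenario generator)
>
> **Require:** $u=(u_0,u_1,\dots,u_{kB})\in\mathbb Z_q^{kB+1}$.
>
> 1. For each block $j$, draw $q$ independent copies from its nominal law. Keep the copy whose residue $r_j:=\operatorname{frac}\langle\zeta,\mathbf 1_j\rangle$ has rank $u_j$.
> 2. Draw the remaining coordinates of $\zeta$ from their nominal laws.
> 3. Draw $q$ independent copies of $\xi_0$. Keep the copy whose residue $r_0:=\operatorname{frac}(-c(\bar x,\xi)/\omega-1/8)$ has rank $u_0$.
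> 4. Return $\xi=(\xi_0,\zeta)$.

Uniform inputs will produce nominal scenarios. Inputs built from LWE samples satisfy a short hidden relation. That relation makes the constraint values at a certain point near $\bar x$ cluster around a grid of spacing $\omega$, with one grid point just below zero. This point gains reliability of order $\omega$, which can be traded for a lower objective value.

## 4. Analysis.

THEOREM 6. *Suppose that Assumptions 1 and 2 and condition (2) hold, and that $p$ is sufficiently large.*

*(i) Algorithm 1 is valid for both (P) and (CCP), has effort polynomial in $N$, and attains gap $C\,\Gamma(N,\delta)$.*

*(ii) Suppose also that Assumption 5 holds, and let $N\le T\le\exp(p^{1/6})$. No procedure of effort $T$ that is valid for either (P) or (CCP) attains gap*

$$\frac{\gamma\,\Gamma(T,\delta)}{(\log\log T)^2}.$$

*The constant $\gamma>0$ and the threshold for $p$ depend only on $K$, $\alpha$, and $\beta$.*

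For $T=N^A$ with $A$ fixed, the two gaps differ by a factor $O((\log\log N)^2)$. Each part is proved after its supporting lemmas.

### 4.1. The moment bound.

We start with a majorant of the step function whose derivatives grow only geometrically.

LEMMA 7. *There are a smooth function $H:\mathbb R\to\mathbb R$ and an absolute constant $C_0\ge1$ such that, for all $y\in\mathbb R$ and $j\ge1$,*

$$0\le H(y)-\mathbf 1\{y\le0\}\le\frac{C_0}{1+y^2},\qquad |H^{(j)}(y)|\le\frac{C_0^j}{1+y^2}.$$

*Proof.* Let $S(y):=(\sin y)/y$, and define

$$H_0(y):=\frac{\int_y^\infty S^4}{\int_{\mathbb R}S^4},\qquad H_1(y):=S(y)^2+S(y-\pi/2)^2 .$$

The difference $|H_0(y)-\mathbf 1\{y\le0\}|$ is $O((1+y^2)^{-1})$. Since $\sin^2y+\cos^2y=1$, the function $H_1$ lies between two positive multiples of $(1+y^2)^{-1}$. The first claim therefore holds for $H:=H_0+AH_1$ with $A$ large.

The functions $H_0'$ and $H_1$ are entire and are $O(e^{4|\operatorname{Im}z|}(1+|z|)^{-2})$. Cauchy's estimate on the circle of radius $j$ about $y$ gives $|H^{(j)}(y)|=O(e^{4j}(1+j)^2/(1+y^2))$, which proves the second claim. ∎

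The next lemma is the certificate. It makes no assumption about how the scenarios were obtained.

LEMMA 8. *If $m\ge1$ and a list of scenarios has $\mathcal E\le\eta^2$, then*

$$R_N(x)\le R(x)+C\left(\frac{\|x-\bar x\|}{\sqrt m}+\eta\right)\quad\text{for all }x\in X .$$

*Proof.* For $y\in\mathbb R$, define polynomials in $w$ by

$$E_y(w):=\frac{2C_0^{2m}w^{2m}(1+w^2)}{(2m)!\,(1+y^2)},\qquad U_y(w):=\sum_{j<2m}\frac{H^{(j)}(y)}{j!}w^j+E_y(w).$$

For $y'$ between $y$ and $y+w$, we have $1+y^2\le2(1+y'^2)(1+w^2)$. Taylor's theorem and Lemma 7 thus give

$$\mathbf 1\{y+w\le0\}\le H(y+w)\le U_y(w)\le H(y+w)+2E_y(w). \tag{4}$$

Fix $x$, and put $v:=g(x)-g(\bar x)$ and $t:=h(x)-h(\bar x)$. Then $c:=c(x,\xi)=Y+\langle\zeta,v\rangle-t$. Set

$$\Lambda:=\min\Big\{\frac1\eta,\frac{\sqrt m}{2C_0K\|v\|}\Big\},\qquad \sigma:=\Lambda\|v\|,\qquad y_\ell:=\Lambda(\ell\eta-t),\qquad w:=\Lambda\langle\zeta,v\rangle,$$

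and let $U:=\sum_\ell\mathbf 1\{Y\in I_\ell\}U_{y_\ell}(w)$. When $Y\in I_\ell$,

$$\Lambda c-1\le y_\ell+w\le\Lambda c. \tag{5}$$

Since $\mathbb E|Y|\le C$, the nominal probability that $Y$ lies in no $I_\ell$ is at most $C\eta$. The terms $j=0$ of $\mathcal E$ give a bound of the same form for the empirical probability. Hence (4) and (5) imply $R_N(x)\le\mathbb E_NU+C\eta$.

Next, $w^j=\langle\zeta^{\otimes j},(\Lambda v)^{\otimes j}\rangle$, and the second tensor has norm $\sigma^j$. The coefficient of $w^j$ in $U_y$, multiplied by $\sigma^j$, has absolute value at most $C(1+\sigma^2)e^{C_0\sigma}\le Ce^m$. Since $e^m\le1/\eta$, it follows that

$$|\mathbb E_NU-\mathbb EU|\le Ce^m\mathcal E\le C\eta .$$

It remains to estimate the nominal expectation. By Lemma 7, (4), and (5),

$$U\le\mathbf 1\{c\le0\}+\frac{C}{1+\Lambda^2c^2}+\frac{C}{1+\Lambda^2(Y-t)^2}\cdot\frac{C_0^{2m}w^{2m}(1+w^2)}{(2m)!}.$$

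Given $\zeta$, the number $w$ is fixed, and both $c$ and $Y$ have densities bounded by $K$. Integrating first over $\xi_0$ gives

$$\mathbb EU\le R(x)+\frac C\Lambda\left(1+\frac{C_0^{2m}\,\mathbb E[w^{2m}(1+w^2)]}{(2m)!}\right).$$

Subgaussianity gives $\mathbb Ew^{2j}\le2(2K^2\sigma^2)^jj!$. Moreover, $m!/(2m)!\le m^{-m}$ and $2C_0^2K^2\sigma^2\le m/2$. The last fraction is therefore at most $2^{1-m}(1+m(m+1))$, which is bounded.

Altogether, $R_N(x)\le R(x)+C/\Lambda+C\eta$. The claim follows from $\|v\|\le K\|x-\bar x\|$. ∎

LEMMA 9. *If $m\ge1$ and the scenarios are drawn independently from $P$, then $\mathcal E\le\eta^2$ with probability at least $1-\eta$.*

*Proof.* The $(j,\ell)$ term of $\mathcal E$ has second moment at most $N^{-1}\mathbb E[\mathbf 1\{Y\in I_\ell\}\|\zeta\|^{2j}]$. For $1\le j\le2m+2$ and large $p$,

$$\mathbb E\|\zeta\|^{2j}\le2(2K^2jp)^j\le2p^{2j}.$$

There are at most $3\eta^{-2}$ intervals, so the Cauchy–Schwarz inequality yields

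$$\mathbb E\,\mathcal E\le\sqrt6\,(2m+3)\,\eta^{-1}N^{-1/2}p^{2m+2}\le\eta^{-1}N^{-1/2}p^{6m}\le\eta^3 .$$

Markov's inequality completes the proof. ∎

*Proof (of Theorem 6(i)).* If $m=0$, then $\bar f-K\delta$ bounds $f$ from below on all of $X_\delta$. Also, $K\delta\le C\Gamma(N,\delta)$, because $\Delta_N>1/8$ and $\delta\le K$.

Let $m\ge1$, so that $m^{-1/2}\le11\Delta_N$. Suppose that the test succeeds and that $x\in X_\delta$ has $R_N(x)\ge1-\alpha-\eta$. With $r:=\|x-\bar x\|\le\delta$, Lemma 8 and Assumption 2(c) give

$$f(x)\ge\bar f+r^2/K-C\Delta_Nr-C\eta\ge\bar f-C_*\Gamma(N,\delta) \tag{6}$$

for a suitable $C_*$. Here we used $\eta\le\Gamma(N,\delta)$, which follows from (2). This proves validity for (P).

Now suppose that, under some law $P'$, a point $x\in X_\delta$ is feasible for (CCP) and has $f(x)<\bar f-C_*\Gamma(N,\delta)$. By (6), the test can succeed only if $R_N(x)<1-\alpha-\eta$. Chebyshev's inequality bounds the probability of this event by $1/(4N\eta^2)\le1/4$. This proves validity for (CCP).

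Lemma 9 gives the asserted gap. Each tensor has at most $p^{2m+2}\le N$ entries, so the effort is polynomial in $N$. ∎

### 4.2. The lower bound.

We use the midpoint rule in the following form, obtained by summing its error over intervals of length $\omega$. For every $y\in\mathbb R$,

$$\Big|\sum_{i\le0}\omega\varphi(y+i\omega)-F(y+\omega/2)\Big|\le K\omega^2,\qquad \Big|\sum_{i\in\mathbb Z}\omega\varphi(y+i\omega)-1\Big|\le K\omega^2. \tag{7}$$

LEMMA 10. *The constant $C_1$ can be chosen so that Algorithm 2 has the following properties.*

*(i) If $u$ is uniform, then the output has law exactly $P$.*

*(ii) For every fixed $u$ and every $0\le j\le kB$, the selected residue satisfies $\mathbb E|r_j-u_j/q|\le k^{-2}+2q^{-1/2}$.*

*Proof.* Selecting a copy by an independent uniform rank selects a uniformly random copy. Thus the blocks are independent and have their nominal laws. The same argument applies to $\xi_0$ conditionally on $\zeta$. This proves (i).

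For (ii), we first show that the residue of a single copy has a distribution function within $k^{-2}$ of the uniform one. For $j=0$, this follows from the second part of (7), conditionally on $\zeta$, because $\omega\le1/(kb)$.

Let $j\ge1$. The density of $\operatorname{frac}\zeta_i$ has $L^2$ norm at most

$$\sum_{l\in\mathbb Z}\big(K\,\mathbb P[l\le\zeta_i<l+1]\big)^{1/2}\le C .$$

For an integer $l\ne0$ and any $\theta$, the set $\{r\in[0,1):\cos(2\pi lr-\theta)>1-t\}$ has measure $O(\sqrt t)$. By the Cauchy–Schwarz inequality, it has probability at most $1/2$ under this density when $t=t(K)>0$ is small. Every Fourier coefficient at a nonzero frequency therefore has modulus at most $1-t/2$.

By independence and Parseval's identity, the density of a block's residue is within $C(1-t/2)^{b-1}$ of $1$ in $L^2$. This is at most $k^{-2}$ for large $C_1$, and it bounds the distance between the distribution functions.

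Finally, applying the distribution function of a single residue to the order statistic of rank $u_j$ gives a $\mathrm{Beta}(u_j+1,q-u_j)$ variable. Its mean is within $1/q$ of $u_j/q$, and its standard deviation is at most $q^{-1/2}$. This proves (ii). ∎

For secrets $s=(s_0,\dots,s_{kB})$ in $\mathbb Z_q^d$, let $P_s$ be the law of the output of Algorithm 2 on the input

$$u_j=\langle a,s_j\rangle+e_j \bmod q,\qquad 0\le j\le kB .$$

Here $a$ is uniform and common to all $j$, and the $e_j$ are independent LWE errors. We write $\mathbb E_s$ and $\mathbb P_s$ for expectation and probability in this experiment.

Put $w_j:=G^+\mathbf 1_j$. The vectors $\mathbf 1_j$ are orthogonal with squared norm $b$, so

$$\sum_j\big(\langle\nu,w_j\rangle^2+\langle\nabla h(\bar x),w_j\rangle^2\big)\le Cb .$$

Hence at least half of the blocks in each group satisfy

$$|\langle\nu,w_j\rangle|+|\langle\nabla h(\bar x),w_j\rangle|\le C\sqrt{b/B}. \tag{8}$$

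Call a set $J$ *admissible* if it consists of one such block from each group. Write $\bar Z:=Z(\bar x)$.

LEMMA 11. *For independent uniform secrets, both of the following hold with probability $1-o(1)$.*

*(i) There is an admissible $J$ with $s_0=\sum_{j\in J}s_j$.*

*(ii) Each of $F(\bar Z)$, $\varphi(\bar Z)$, $\varphi(\bar Z)\zeta_i$, and $\zeta_i\zeta_l$, for $1\le i,l\le p$, has expectations under $P_s$ and $P$ that differ by at most $N^{-2}$.*

*Proof.* There are at least $(B/2)^k\ge p^{k/3}\ge q^{2d}$ admissible sets. The corresponding vectors $s_0-\sum_{j\in J}s_j$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none vanishes is at most $q^{-d}$. This proves (i).

Fix one of the functions in (ii). Let $\Psi(u)$ be its expectation on input $u$, minus its nominal expectation. By Lemma 10(i), $\Psi$ has mean zero for uniform $u$. A selected coordinate is one of $q$ copies, so $\mathbb E[\zeta_i^2\mid u]\le qK^2$. It follows that $|\Psi|\le Cq$.

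Write $(\mathbb E_s\Psi)^2$ as an expectation over two independent inputs, generated from $a$ and $a'$, and average over $s$. If $a$ and $a'$ are linearly independent, the two inputs are independent and uniform, so they contribute zero. Linear dependence has probability at most $2q^{1-d}$. The mean of $(\mathbb E_s\Psi)^2$ is thus at most $Cq^{3-d}$.

By Chebyshev's inequality and a union bound, (ii) fails with probability at most $Cp^2N^4q^{3-d}$. This is $o(1)$, since $d\ge\log N$ and $q\to\infty$. ∎

We now show that the hidden relation creates a better feasible point.

LEMMA 12. *There are $\tau,\gamma_0>0$, depending only on $K$ and $\alpha$, such that the following holds for large $p$. If $s$ has both properties in Lemma 11, then some $x\in X_\delta$ satisfies*

$$f(x)\le\bar f-\gamma_0\omega\qquad\text{and}\qquad \mathbb P_s[c(x,\xi)\le0]\ge1-\alpha+\gamma_0\omega .$$

*Proof.* The constants $C$ in this proof do not depend on $\tau$.

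*Step 1: the point.* Take $J$ from Lemma 11(i), and define

$$v:=\omega\sum_{j\in J}\mathbf 1_j,\qquad w:=G^+v,\qquad x:=\bar x+w-(\langle\nu,w\rangle+\tau\omega)\,\nu .$$

Then $\|v\|=\lambda$ and $\|x-\bar x\|\le C\lambda$, so $x\in X_\delta$ for small $\tau$. Since $\langle\nu,x-\bar x\rangle=-\tau\omega$ and $\lambda^2\le\tau^2\omega$, Taylor's theorem gives, for small $\tau$,

$$f(x)\le\bar f-\frac{\tau\omega}{2K},\qquad R(x)\ge1-\alpha-C\tau\omega. \tag{9}$$

By (3) and (8), both $\langle\nu,w\rangle$ and $\langle\nabla h(\bar x),w\rangle$ are $o(\omega)$. Since $Gw=v$, it follows that

$$\|g(x)-g(\bar x)-v\|+|h(x)-h(\bar x)|\le(C\tau+o(1))\,\omega .$$

Lemma 11(ii) gives $\|\mathbb E_s\zeta\zeta^T\|\le K^2+1$. Therefore

$$c(x,\xi)=Y+\omega\sum_{j\in J}\langle\zeta,\mathbf 1_j\rangle+D,\qquad\text{where}\quad \mathbb E_s|D|\le(C\tau+o(1))\,\omega. \tag{10}$$

*Step 2: the position of the grid.* Let $\psi:=\operatorname{frac}(-c(x,\xi)/\omega)$. By (10) and the definition of the residues,

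$$\psi\equiv\tfrac18+r_0-\sum_{j\in J}r_j-D/\omega\pmod 1 .$$

The relation among the secrets gives $u_0-\sum_{j\in J}u_j\equiv e_0-\sum_{j\in J}e_j\pmod q$. Thus $\psi$ is congruent to $1/8$ plus an error of absolute value at most

$$\frac{|D|}\omega+\sum_{j\in J\cup\{0\}}\Big(\Big|r_j-\frac{u_j}q\Big|+\frac{|e_j|}q\Big).$$

By Lemma 10(ii), the sum has expectation at most $(k+1)(k^{-2}+2q^{-1/2}+(d+1)/q)$. This is $o(1)$, because $k\to\infty$, $k\le6d$, and $q\ge d^3$. If the error is at most $1/8$ in absolute value, then $\psi\le1/4$. Markov's inequality now gives

$$\mathbb P_s[\psi>1/4]\le C\tau+o(1). \tag{11}$$

*Step 3: the gain in reliability.* Condition on $u$, on $\zeta$, and on the residues of all $q$ copies of $\xi_0$. This determines $\psi$ and the index of the selected copy. That copy lies on the grid $Z(x)-\omega\psi+\omega\mathbb Z$, with conditional probabilities proportional to $\varphi$. It satisfies the constraint exactly when it is at most $Z(x)-\omega\psi$.

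By (7), this event has conditional probability $F(Z(x)+\omega(1/2-\psi))+O(\omega^2)$. Expanding $F$ and averaging yields

$$\mathbb P_s[c(x,\xi)\le0]\ge\mathbb E_sF(Z(x))+\omega\,\mathbb E_s\big[\varphi(Z(x))(\tfrac12-\psi)\big]-C\omega^2. \tag{12}$$

Under either $P$ or $P_s$, the variable $Z(x)-\bar Z$ has second moment at most $C\lambda^2$. Under either law, the expectation of $F(Z(x))$ is therefore within $C\lambda^2$ of that of

$$F(\bar Z)+\varphi(\bar Z)(Z(x)-\bar Z).$$

This expression is a linear combination of the functions in Lemma 11(ii), with coefficients of total absolute value at most $C\sqrt p$. Using (3) and (9), we obtain

$$\mathbb E_sF(Z(x))\ge R(x)-C\lambda^2-C\sqrt p\,N^{-2}\ge1-\alpha-(C\tau+o(1))\,\omega. \tag{13}$$

For the second term of (12), note that $\nabla R(\bar x)=\mathbb E[\varphi(\bar Z)\nabla Z(\bar x)]$. By the Cauchy–Schwarz inequality and $\varphi\le K$,

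$$K^{-2}\le\langle\nabla R(\bar x),\nu\rangle^2\le C\,\mathbb E\varphi(\bar Z).$$

Thus $\mathbb E\varphi(\bar Z)\ge\gamma_1$ for some $\gamma_1=\gamma_1(K)>0$. Since $|\varphi'|\le K$ and $\lambda\to0$, Lemma 11(ii) gives $\mathbb E_s\varphi(Z(x))\ge\gamma_1-o(1)$. Together with (11), this shows that

$$\mathbb E_s\big[\varphi(Z(x))(\tfrac12-\psi)\big]\ge\tfrac14\mathbb E_s\varphi(Z(x))-K\,\mathbb P_s[\psi>\tfrac14]\ge\tfrac14\gamma_1-C\tau-o(1). \tag{14}$$

For a sufficiently small constant $\tau$ and large $p$, (12)–(14) give reliability at least $1-\alpha+\gamma_1\omega/8$. In view of (9), we may take $\gamma_0:=\min\{\gamma_1/8,\tau/(2K)\}$. ∎

*Proof (of Theorem 6(ii)).* Take $d:=\lceil C_2\log T\rceil$, where $C_2\ge1$ is fixed below. For large $p$, we have $\log N\le d\le p^{1/5}$.

Suppose that a valid procedure of effort $T$ attains gap $\gamma_0\omega/2$. Given $N$ vectors in $\mathbb Z_q^{kB+1}$, apply Algorithm 2 to each, run the procedure on the resulting scenarios, and accept if $L\ge\bar f-\gamma_0\omega/2$.

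If the vectors are independent and uniform, then the scenarios are nominal by Lemma 10(i). The acceptance probability is at least $1/2$.

Suppose instead that the vectors are generated from common uniform secrets $s$, with a fresh $a$ and fresh errors for each vector. Given $s$, the scenarios are independent with law $P_s$. With probability $1-o(1)$, Lemma 12 supplies a point of $X_\delta$ that is feasible for (CCP) under $P_s$ and has value at most $\bar f-\gamma_0\omega$. Since $N\omega^2\to\infty$, Hoeffding's inequality shows that this point is also feasible for (P) with probability $1-o(1)$. Under either notion of validity, the acceptance probability is at most $1/4+o(1)$.

Pass from the first case to the second by changing one coordinate of the vectors at a time. There are $kB+1\le p$ coordinates, so one change alters the acceptance probability by at least $1/(5p)$. Given $N$ pairs that are either LWE samples or uniform, place their second entries in that coordinate. Simulate the other coordinates from the given vectors $a$, using freshly chosen secrets or uniform entries as required.

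This distinguishes the two kinds of pairs with advantage at least $1/(5p)$ and effort at most $T^C$. For $C_2$ large in terms of $K$, $\alpha$, and $\beta$, it contradicts Assumption 5. Hence the gap $\gamma_0\omega/2$ is not attained.

Finally, $k=O(\Delta_T^{-2}\log\log T)$ and $b=O(\log\log T)$. Thus $(kb)^{-1/2}$ is at least a constant multiple of $\Delta_T/\log\log T$, and $\omega$ is at least a constant multiple of $\Gamma(T,\delta)/(\log\log T)^2$. ∎

### 4.3. Subproblems with critical scenarios.

The method of [3] restricts its subproblem by a trust region and by a criticality parameter $\epsilon>0$. Write $c_i(x):=c(x,\xi^i)$, and let $c_{(M)}$ be the $M$th smallest of the values $c_i(\bar x)$. A selection $\mathcal S$ of $M$ scenarios is *$\epsilon$-critical* if it contains every $i$ with $c_i(\bar x)<c_{(M)}-\epsilon$ and no $i$ with $c_i(\bar x)>c_{(M)}+\epsilon$.

In Example 3 the objective and the scenario constraints are linear. At the iterate $\bar x$, with zero Hessian and penalty parameter $\rho$, subproblem (14) of [3] has value

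$$\Theta:=\min_{\mathcal S\ \epsilon\text{-critical}}\ \min_{x\in\mathcal T}\ \Big\{\rho f(x)+\sum_{i\in\mathcal S}[c_i(x)]_+\Big\},$$

where $\mathcal T$ is the trust region.

COROLLARY 13. *Suppose that Assumption 5 holds. In Example 3, fix $\rho\in(0,1]$ and $\epsilon>0$, and let $p^{11}\le N\le\exp(p^{1/6})$. Let $\mathcal T$ contain the Euclidean ball of radius $N^{-1/20}$ about $\bar x$. For every fixed $A$ and all large $p$, no algorithm that computes $\Theta$ correctly on all inputs terminates within effort $N^A$ with probability $2/3$ or more on nominal scenarios.*

*Proof.* Suppose that such an algorithm exists, and put $\delta:=N^{-1/20}$. Consider the procedure that returns $\Theta/\rho$ if the algorithm terminates in time and $\delta(1+\max_i\|\zeta^i\|)\le\epsilon/2$. Otherwise, it returns $-\infty$.

When this inequality holds, a move within $X_\delta$ changes every $c_i$ by at most $\epsilon/2$. The same is true of their $M$th order statistic. The $M$ smallest constraints at any $x\in X_\delta$ then form an $\epsilon$-critical selection. Hence $\Theta\le\rho\,v_N(\delta)$, and the procedure is valid for (P).

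On nominal scenarios, $\max_i\|\zeta^i\|\le2\sqrt p$ with probability $1-o(1)$, so the inequality holds because $N\ge p^{11}$. Let $Q_N(v)$ be the $M$th smallest value of $\xi_0^i+\langle\zeta^i,v\rangle$. The uniform estimate in the proof of Lemma 4 gives $Q_N(v)\ge z-C\sqrt{p/N}$ for all $v$. Therefore

$$\Theta\ge\inf_{v,t}\{\rho t+[Q_N(v)-t]_+\}\ge\rho\big(z-C\sqrt{p/N}\big).$$

The procedure thus attains gap $CN^{-1/4}$ with effort $T=N^{O(1)}$. The proof of Theorem 6(ii) applies to this $T$, since it uses the upper limit on $T$ only to ensure $d\le p^{1/5}$. It excludes a gap of order $N^{-1/20}/\log N$, which is larger. This is a contradiction. ∎

## 5. Summary and Extensions.

For the models of §2, we have determined the efficiently certifiable optimality gap up to a factor $(\log\log N)^2$, assuming that LWE is exponentially hard. Example 3 shows the contrast most plainly. Its true problem is convex, and a point within $O(\sqrt{p/N})$ of the sampled optimum can be written down. Yet no valid polynomial-time procedure can certify a global gap much below $\log p/\log N$. This gives a complexity-theoretic basis for the case for local search made in [3]. By Corollary 13, a scalable version of that method cannot rely on exact subproblem solutions in general.

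The results have several limitations. The lower bound is conditional on Assumption 5. Algorithm 1 uses the nominal model and its minimizer, and its constants are far from practical. The lower bound applies to any solver whose scope includes (1), including general solvers for joint chance constraints, but the matching upper bound is proved only for one constraint. Assumption 2(b) excludes uncertainty that appears only on the right-hand side, as in the cash flow experiment of [3], and we make no hardness claim for that case.

It remains open whether the factor $(\log\log N)^2$ can be removed, and whether the same law holds for dependent coefficients beyond invertible linear mixtures of independent ones, which can be absorbed into $g$.
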